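# Trading Ontology Size for Model Size in Crisp Representations of Finitely Valued Fuzzy Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy Description Logics with $n$ truth degrees are commonly handled by a reduction to classical ones. For $\mathcal{SROIN}$, Borgwardt, Mailis, Peñaloza, and Turhan gave a reduction that is linear in the ontology and quadratic in $n$. We ask whether the quadratic factor is necessary for reductions to $\mathcal{SROIQ}$ that are independent of the data and translate assertions by $\alpha$-cuts. Under Łukasiewicz semantics, the answer depends on the factor $\lambda$ by which finite models may grow. The optimal size for $k$ independent binary role inclusions is $\Theta(k(n+n^2/\lambda^3))$, and for $\lambda=1$ the known reduction uses exactly the minimum number of role compositions. Every Łukasiewicz $\mathcal{SROIN}$ ontology $\mathcal O$ with the usual restrictions on roles has a reduction of size $O(|\mathcal O|(n\log n+n^2/\lambda^3))$. With qualified number restrictions, size $\Omega(|\mathcal O|n^2)$ is necessary in the worst case, however much the models grow.

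## 1 Introduction

Description Logics (DLs) describe a domain through concepts, roles, and axioms that relate them. The DL $\mathcal{SROIQ}$ [10], on which OWL 2 is based, offers complex role inclusions such as
$$\mathsf{accessLink}\ \ \mathsf{backbone}\sqsubseteq\mathsf{reaches}.\tag{1}$$
This axiom says that a client reaches every server that the backbone connects to one of its access points. Links differ in quality, and fuzzy DLs record this by giving each link a degree. The degrees along a path are combined by a t-norm.

If there are only $n$ degrees, a fuzzy ontology can be *crispified* and passed to a classical reasoner. Each name is replaced by its $\alpha$-cuts, and each axiom by classical axioms about these cuts [15, 3, 4]. Borgwardt, Mailis, Peñaloza, and Turhan [5] removed an exponential blow-up from this approach and obtained size $O(|\mathcal O|n^2)$ for fuzzy $\mathcal{SROIN}$. Their reduction is computed once, independently of the data, and it preserves the domain of every model. The quadratic factor is substantial. Under Łukasiewicz semantics, (1) becomes 55 complex role inclusions for 11 degrees, and 5050 for 101 degrees.

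It is not evident that this factor is needed. A classical ontology can guess auxiliary relations, calculate with degrees in binary, count successors, and create new elements. In this paper we prove lower bounds that allow for all of these devices. We assume that the target is a $\mathcal{SROIQ}$ ontology that does not depend on the data, and that assertions are translated by cuts. As in [5], the data may contain inequalities and upper bounds on degrees. We say that a reduction has *stretch* $\lambda$ if it enlarges finite models by a factor of at most $\lambda$.

We obtain the following results in this setting.

- For every finite t-norm, we determine the exact number of role compositions needed to represent $k$ independent axioms of the form (1) with stretch 1. For the Łukasiewicz t-norm it is $k\binom n2$, the number used in [5]. Stretch $\lambda$ saves at most a factor of $\lambda^3$ (Theorem 4).
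- Under Łukasiewicz semantics, this saving is attained up to a constant factor until the size becomes linear in $n$. The optimal size for these axioms is $\Theta(k(n+n^2/\lambda^3))$ (Corollary 11).
- Every Łukasiewicz $\mathcal{SROIN}$ ontology with the usual restrictions on roles has a representation of stretch $\lambda$ and size $O(|\mathcal O|(n\log n+n^2/\lambda^3))$. In particular, the bound of [5] drops to $O(|\mathcal O|n\log n)$ at stretch $n^{1/3}$ (Theorem 9).
- No such improvement exists for qualified number restrictions. Under Łukasiewicz semantics, $k$ axioms of the form ${\ge}2\,r.B\sqsubseteq A$ require $k\binom n2$ classical number restrictions, even if the stretch is unbounded (Theorem 12).

Section 2 defines the reductions that we consider. Section 3 contains the lower bound for role inclusions, Section 4 the new reduction, and Section 5 the lower bound for number restrictions. Related work and open questions follow in Sections 6 and 7. The longer proofs are in the appendix.

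## 2 Preliminaries

### 2.1 Finite Chains and Corners

Let $\mathscr C=\{0,\frac1{n-1},\dots,1\}$ with $n\ge2$. We write $d_{\rm prev}$ and $d_{\rm next}$ for the neighbours of $d$. A *t-norm* $\otimes$ is an associative, commutative, monotone operation on $\mathscr C$ with unit 1. The Gödel t-norm is $\min(a,b)$, and the Łukasiewicz t-norm is $\max(a+b-1,0)$.

A pair $(a,b)$ of positive degrees is a *corner* if $a'\otimes b<a\otimes b$ for all $a'<a$, and $a\otimes b'<a\otimes b$ for all $b'<b$. Let $\operatorname{cor}(\otimes)$ be the number of corners. The Gödel t-norm has $n-1$ corners. For the Łukasiewicz t-norm every pair with a positive product is a corner, so there are $\binom n2$.

### 2.2 Fuzzy and Classical $\mathcal{SROIQ}$

We use the logic $\mathscr C$-$\mathcal{SROIQ}$ of [5]. Concept and role names denote $\mathscr C$-valued unary and binary relations. Conjunction, disjunction, and negation are interpreted by $\otimes$, its dual conorm, and $d\Rightarrow0$, where $\Rightarrow$ is the residuum. Furthermore,
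$$(\exists r.C)(x)=\max_y\, r(x,y)\otimes C(y),\qquad(\forall r.C)(x)=\min_y\,(r(x,y)\Rightarrow C(y)).$$
The concept ${\ge}m\,r.C$ has degree at least $d>0$ at $x$ iff $m$ distinct elements $y$ satisfy $r(x,y)\otimes C(y)\ge d$. The concept ${\le}m\,r.C$ is the negation of ${\ge}(m+1)\,r.C$. In $\mathscr C$-$\mathcal{SROIN}$ these restrictions have $C=\top$. There are also fuzzy nominals, concepts $\exists r.\mathrm{Self}$, inverse roles, and the universal role $u$, which occurs only in existential and value restrictions.

The axiom $\langle C\sqsubseteq D\ge d\rangle$ requires $C(x)\otimes d\le D(x)$. The role inclusion $\langle r_1\dots r_m\sqsubseteq r\ge d\rangle$ requires
$$r_1(x_0,x_1)\otimes\dots\otimes r_m(x_{m-1},x_m)\otimes d\le r(x_0,x_m).$$
We omit $d$ if it is 1. Transitivity and symmetry are written $rr\sqsubseteq r$ and $r^-\sqsubseteq r$. Reflexivity requires $r(x,x)=1$. Disjointness, irreflexivity, and asymmetry constrain the pairs of positive degree. The case $n=2$ is classical $\mathcal{SROIQ}$.

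All ontologies, fuzzy or classical, obey the usual two restrictions [10].

- *Regularity.* There is a strict order $\prec$ on role names such that each role inclusion has one of the forms $rr\sqsubseteq r$, $r^-\sqsubseteq r$, $w\sqsubseteq r$, $rw\sqsubseteq r$, $wr\sqsubseteq r$, where all names in $w$ precede $r$.
- *Simplicity.* Number restrictions, $\mathrm{Self}$, disjointness, irreflexivity, and asymmetry use only simple roles, that is, roles not implied through the inclusions by a chain of length at least two.

The size $|\mathcal O|$ is the number of occurrences of symbols, where a name, number, or degree is one symbol. A role inclusion with $m$ roles on its left contains $m-1$ *compositions*.

### 2.3 Crisp Representations

A *data set* for $\mathcal O$ is a finite set of equalities and inequalities between individuals and of assertions $A(x)\bowtie d$ and $r(x,y)\bowtie d$. Here $A$ and $r$ are names of $\mathcal O$, and ${\bowtie}\in\{\ge,\le\}$. Trivial bounds $\ge0$ and $\le1$ are omitted.

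For $d>0$, the classical names $A_{\ge d}$ and $r_{\ge d}$ are called *cuts*. We write $r_{>d}$ for $r_{\ge d_{\rm next}}$. As in [5], the translation $\kappa$ sends $r(x,y)\ge d$ to $r_{\ge d}(x,y)$ and $r(x,y)\le d$ to $\neg r_{>d}(x,y)$. It treats concept assertions likewise and keeps (in)equalities. We also let it add $\mathsf{Dom}(x)$ for each individual $x$ of the data. A reduction may use the reserved name $\mathsf{Dom}$ to recognize original elements, or ignore it.

**Definition 1 (Crisp Representation).** A classical $\mathcal{SROIQ}$ ontology $\mathcal O'$ is a *crisp representation* of $\mathcal O$ if, for every data set $\mathcal A$,
$$\mathcal O\cup\mathcal A\text{ is consistent}\quad\text{iff}\quad\mathcal O'\cup\kappa(\mathcal A)\text{ is consistent.}$$
It has *stretch* $\lambda\ge1$ if, whenever $\mathcal O\cup\mathcal A$ has a finite model with $N$ elements, $\mathcal O'\cup\kappa(\mathcal A)$ has a model with at most $\lambda N+O(1)$ elements. The additive constant may depend on $\mathcal O'$, but not on $\mathcal A$.

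The ontology $\mathcal O'$ may contain any auxiliary concept, role, and individual names. These do not occur in the data.

**Example 2.** Let $\mathcal R_k=\{r^is^i\sqsubseteq t^i\mid1\le i\le k\}$, with $3k$ distinct role names. Take the *monotonicity axioms*, which include each cut in the next weaker one, together with
$$r^i_{\ge a}\,s^i_{\ge b}\sqsubseteq t^i_{\ge a\otimes b}\qquad\text{for all }i\text{ and all corners }(a,b).$$
Every pair with a positive product lies above a corner with the same product. The models of these axioms are therefore exactly the systems of cuts of models of $\mathcal R_k$. This representation has stretch 1 and $k\operatorname{cor}(\otimes)$ compositions. For the Łukasiewicz t-norm it is the one produced in [5].

### 2.4 Role Chains and Skeletons

Both lower bounds use the following tools. Fix a crisp representation $\mathcal O'$. Express its role assertions by nominals, and express $\exists$, $\forall$, and $\le$ by $\ge$ and negation. Non-simple roles can then occur in ${\ge}1\,p.C$, but not in ${\ge}m\,p.C$ with $m\ge2$.

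Let $\Sigma$ consist of the role names of $\mathcal O'$, the role cuts, and their inverses. Each inclusion $p_1\dots p_m\sqsubseteq p$ yields the productions $p\to p_1\dots p_m$ and $p^-\to p_m^-\dots p_1^-$. Let $L(p)\subseteq\Sigma^*$ be the set of words derivable from $p$, including $p$. We use the known fact that, under the regularity restriction, every $L(p)$ is a regular language [10, 12]. Hence there is a congruence $\equiv$ of finite index on $\Sigma^*$ for which the following languages are unions of classes:

- all languages $L(p)$;
- $L(p_1)\cdots L(p_j)$ and $L(p_{j+1})\cdots L(p_m)$, for each production $p\to p_1\dots p_m$ and $1\le j<m$.

We write $[w]$ for the class of $w$.

An *edge* is a fact $p(x,y)$ with $p\in\Sigma$, identified with $p^-(y,x)$. Let $\operatorname{cl}(E)$ be the closure of a set of edges under the role inclusions. Then $p(x,y)\in\operatorname{cl}(E)$ iff some path in $E$ from $x$ to $y$ has its label in $L(p)$. Paths may repeat elements and may be empty.

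Let $\mathcal J$ be a model of $\mathcal O'$. Each element $x$ *chooses* all its loops $p(x,x)$. It also chooses $m$ witnessing edges for each subconcept ${\ge}m\,p.C$, $p\ne u$, that it satisfies. The set $W$ of chosen edges is a *skeleton* of $\mathcal J$. Each element chooses at most $c_0$ edges, for a constant $c_0$ independent of $\mathcal J$. For a set $E$ of edges of $\mathcal J$, let $\mathcal J[E]$ be $\mathcal J$ with its edges replaced by $\operatorname{cl}(W\cup E)$.

**Lemma 3.** *The interpretation $\mathcal J[E]$ is a model of $\mathcal O'$.*

*Proof.* Its edges include $W$ and are edges of $\mathcal J$. By induction, every subconcept keeps its extension: a true at-least restriction keeps its witnesses, a false one gains none, and loops are unchanged. Reflexivity is preserved with the loops. Disjointness, irreflexivity, and asymmetry survive the deletion of edges. The role inclusions hold by closure. ∎

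## 3 A Lower Bound for Role Inclusions

**Theorem 4.** *For every finite t-norm, every crisp representation of $\mathcal R_k$ with stretch $\lambda$ contains at least $k\operatorname{cor}(\otimes)/\lambda^3$ compositions.*

Thus Example 2 has the minimum number of compositions for stretch 1.

The exponent 3 has a simple explanation. Over $N$ individuals, there are $k\operatorname{cor}(\otimes)N^3$ essentially different inferences that the data might call for. A single composition can be applied to only $(\lambda N)^3$ triples of elements. Turning this count into a proof meets two obstacles. The auxiliary relations may be tailored to the data, and a derivation may use the same assertion many times.

### 3.1 From Models to Frames

Put $K=k\operatorname{cor}(\otimes)$. Assume for contradiction that a representation $\mathcal O'$ has stretch $\lambda$ and $\mu$ compositions, where $\mu\lambda^3<K$. By increasing $\lambda$ slightly, we may drop the additive constant in Definition 1 for large $N$. In this proof, $\mathcal O'$, $k$, $n$, and $\lambda$ are fixed while $N$ grows.

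Let $V=\{1,\dots,N\}$ be a set of individuals. A *frame* is a set $\Delta=\{1,\dots,N'\}$ with $N\le N'\le\lambda N$, together with a set $W$ of at most $c_0N'$ edges over $\Delta$. There are $\exp(O(N\log N))$ frames. For a given frame, we say that $E$ *derives* $g$, written $E\vdash g$, if $g\in\operatorname{cl}(W\cup E)$.

For $x,y,z\in V$, the edges $e=r^i_{\ge a}(x,y)$ and $f=s^i_{\ge b}(y,z)$ are *input edges*, and $g=t^i_{\ge d}(x,z)$ is an *output edge*. A pair $(e,f)$ *justifies* $g$ if the three edges have this form and $a\otimes b\ge d$. A frame *fits* a set $G$ of input edges if:

- **(F1)** whenever $e,f\in G$ justify $g$, we have $\{e,f\}\vdash g$;
- **(F2)** every output edge derived by $G$ is justified by a pair from $G$.

**Lemma 5.** *For large $N$, every set $G$ of input edges is fitted by some frame.*

*Proof.* Let $\mathcal A$ state that the individuals in $V$ are distinct, and let it contain the lower bounds corresponding to $G$. Add $t^i(x,z)\le d_{\rm prev}$ for each output edge $t^i_{\ge d}(x,z)$ not justified in $G$. Giving all roles their least possible degrees yields a model of $\mathcal R_k\cup\mathcal A$ on $V$.

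Hence $\mathcal O'\cup\kappa(\mathcal A)$ has a model $\mathcal J$ with at most $\lambda N$ elements. After renaming, its domain and skeleton form a frame. Condition (F2) holds because $\operatorname{cl}(W\cup G)$ consists of edges of $\mathcal J$.

If (F1) failed for $e,f,g$, then $\mathcal J[\{e,f\}]$ would satisfy $\mathcal O'$, $e$, $f$, $\neg g$, and the $\mathsf{Dom}$ assertions. These assertions translate a data set that is inconsistent with $\mathcal R_k$, a contradiction. ∎

### 3.2 Defects

A *label* is a triple $\ell=(i,a,b)$ with $1\le i\le k$ and $(a,b)$ a corner. There are $K$ labels. For a given label, we abbreviate $r^i_{\ge a}$, $s^i_{\ge b}$, $t^i_{\ge a\otimes b}$ by $r,s,t$. The *probe* on $(x_1,x_2,y_1,y_2,z_1,z_2)\in V^6$ consists of the edges
$$r(x_1,y_1),\ r(x_2,y_1),\ r(x_2,y_2),\qquad s(y_1,z_2),\ s(y_2,z_2),\ s(y_2,z_1).$$

**Definition 6 (Defect).** A frame has an *$\varepsilon$-defect* if one of the following holds.

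- **(D1)** For some label, at least $\varepsilon N^3$ triples in $V^3$ satisfy $\{r(x,y),s(y,z)\}\nvdash t(x,z)$.
- **(D2)** For some label, at least $\varepsilon N^6$ tuples with $y_1\ne y_2$ have a probe that derives $t(x_1,z_1)$.
- **(D3)** There are cuts $r$ of some $r^i$ and $s$ of some $s^j$, sets $X,Y,Z\subseteq V$ of size at least $\varepsilon N$, and injections $\varphi,\psi,\chi$ from these sets into $V$ with the following property. For every $(x,y,z)\in X\times Y\times Z$, the edges $r(x,y)$ and $s(\psi(y),z)$ derive an output edge that they do not justify, and whose endpoints are $\varphi(x)$ and $\chi(z)$ in either order.

Appendix A shows that a shortage of compositions forces a defect.

**Lemma 7.** *If $\mu\lambda^3<K$, then there is $\varepsilon>0$ such that, for large $N$, every frame has an $\varepsilon$-defect.*

Appendix B shows that a single data set exposes the defects of all frames at once.

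**Lemma 8.** *For every $\varepsilon>0$ and large $N$, there is a set of input edges that is fitted by no frame with an $\varepsilon$-defect.*

Together, Lemmas 7 and 8 contradict Lemma 5. This proves Theorem 4.

## 4 A Smaller Reduction with Larger Domains

In this section, $\otimes$ is the Łukasiewicz t-norm. A role inclusion is *recursive* if it contains a composition and its right-hand side also occurs on its left. The fuzzy interpretation *read off* a classical interpretation has domain $\mathsf{Dom}$. It gives each element or pair the largest degree whose cut contains it, or 0 if there is none.

**Theorem 9.** *Let $\mathcal O$ be a Łukasiewicz $\mathscr C$-$\mathcal{SROIN}$ ontology obeying the restrictions of Section 2.2, and let $\lambda\ge1$. In time polynomial in $|\mathcal O|$ and $n$, one can construct a crisp representation $\mathcal O'$ in $\mathcal{SROIN}$ with stretch $\lambda$ and size*
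$$O\big(|\mathcal O|\,(n\log n+n^2/\lambda^3)\big).$$
*If $\mathcal O$ has no recursive inclusions, then $n\log n$ can be replaced by $n$. On the names of $\mathcal O$, the interpretations read off models of $\mathcal O'$ are exactly the models of $\mathcal O$.*

By the last statement, the query translations of [5, Sect. 4.1] remain correct for $\mathcal O'$. It suffices to add an atom $\mathsf{Dom}(x)$ for each query variable and to assert $\mathsf{Dom}$ of the individuals in the query.

### 4.1 Sharing Compositions

Replacing $\lambda$ by $\lfloor\min(\lambda,n^{1/3})\rfloor$ changes the bound only by a constant factor. We therefore assume that $\lambda\le n^{1/3}$ is an integer. The *copy axioms* use fresh roles $h,h_0,\dots,h_{\lambda-1}$:
$$\mathsf{Dom}\sqsubseteq\exists h_0.\mathrm{Self},\qquad\mathsf{Dom}\sqsubseteq(\exists h.)^{\lambda-1}\top,\qquad h_{i-1}h\sqsubseteq h_i\quad(0<i<\lambda).$$
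In every model, each $x\in\mathsf{Dom}$ starts an $h$-path $x=x^0,x^1,\dots,x^{\lambda-1}$ with $h_i(x,x^i)$.

An interpretation is *standard* if these $x^i$ are pairwise distinct, exhaust the domain, and the only edges of the copy roles are $h(x^{i-1},x^i)$ and $h_i(x,x^i)$.

One role can now store $\lambda^2$ cuts between the copies of two elements. One composition can perform $\lambda^3$ compositions of cuts.

**Lemma 10.** *Let $p_a,q_b$ for $0\le a,b<M$ be roles, and let $t_c$ be role names for $c\in F\subseteq\{0,\dots,2M-2\}$. Put $\Gamma=\{p_aq_b\sqsubseteq t_{a+b}\mid a+b\in F\}$. There is a set $\Gamma'$ of role inclusions of size $O(M+M^2/\lambda^3)$, using fresh roles, with the following properties. Items 1 and 2 concern interpretations in which the $p_a$ and $q_b$ connect only elements of $\mathsf{Dom}$.*

1. *Every model of $\Gamma'$ and the copy axioms satisfies $\Gamma$.*
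2. *Every standard model of $\Gamma$ expands to a model of $\Gamma'$.*
3. *$\Gamma'$ is regular if its fresh roles, suitably ordered, are placed above all $p_a$, $q_b$, and copy roles, and below all $t_c$.*

*Proof.* Let $\nu=\min(\lambda,\lfloor M^{1/3}\rfloor)$ and $M'=\lceil2M/\nu^2\rceil$. The indices range over $0\le i,j,l,\gamma<\nu$, $\ 0\le\alpha,\beta<M'$, and $0\le\delta<2M'$. The set $\Gamma'$ consists of
$$\begin{aligned}
h_i^-\,p_a\,h_j&\sqsubseteq P_\alpha&&(a=\nu^2\alpha+\nu i+j<M),\\
q_b&\sqsubseteq Q_b&&(b<M),\\
h^-\,Q_{m-1}&\sqsubseteq Q_m&&(0<m<\nu^2M'),\\
Q_m\,h_l&\sqsubseteq S_{\beta,\gamma}&&(m=\nu^2\beta+\nu l+\gamma),\\
P_\alpha\,S_{\beta,\gamma}&\sqsubseteq T_{\alpha+\beta,\gamma},\\
T_{\delta,\gamma}\,h_l^-&\sqsubseteq U_m&&(m=\nu^2\delta+\nu l+\gamma),\\
h\,U_{m-\nu}&\sqsubseteq U_m&&(\nu\le m<2\nu^2M'),\\
h_0\,U_c&\sqsubseteq t_c&&(c\in F).
\end{aligned}$$
The fifth line contributes $\nu M'^2=O(M^2/\nu^3)=O(M+M^2/\lambda^3)$ axioms. Every other line contributes $O(M)$. For item 3, order the families as $P,Q,S,T,U$, and order each family by its indices.

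For item 1, suppose $p_a(x,y)$ and $q_b(y,z)$ with $a+b\in F$. Write
$$a=\nu^2\alpha+\nu i+j,\qquad b+j=\nu^2\beta+\nu l+\gamma.$$
The axioms successively give
$$P_\alpha(x^i,y^j),\quad Q_{b+j}(y^j,z),\quad S_{\beta,\gamma}(y^j,z^l),\quad T_{\alpha+\beta,\gamma}(x^i,z^l),\quad U_{a+b-\nu i}(x^i,z).$$
Applying the seventh line $i$ times gives $U_{a+b}(x,z)$, and hence $t_{a+b}(x,z)$.

For item 2, regard $p_a$ and $q_b$ as empty outside their index ranges, and put $\Pi_c=\bigcup_{a+b=c}p_a\circ q_b$. With $i,j,l$ now ranging over all $\lambda$ copies, define
$$\begin{aligned}
P_\alpha&=\{(x^i,y^j)\mid p_{\nu^2\alpha+\nu i+j}(x,y)\},\\
Q_m&=\{(y^j,z)\mid q_{m-j}(y,z)\},\\
S_{\beta,\gamma}&=\{(y^j,z^l)\mid q_{\nu^2\beta+\nu l+\gamma-j}(y,z)\},\\
T_{\delta,\gamma}&=\{(x^i,z^l)\mid\Pi_{\nu^2\delta+\nu(i+l)+\gamma}(x,z)\},\\
U_m&=\{(x^i,z)\mid\Pi_{m+\nu i}(x,z)\}.
\end{aligned}$$
The fifth line of $\Gamma'$ holds because $j$ cancels in the sum of the indices. The last line holds because $\Pi_c\subseteq t_c$ by $\Gamma$. In each remaining line, both sides refer to the same relation $p_a$, $q_b$, or $\Pi_c$ between the same original elements. ∎

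### 4.2 The Reduction of Role Inclusions

Write $r[a]$ for the cut of $r$ at degree $1-\frac a{n-1}$, where $0\le a\le n-2$. Let $d=1-\frac c{n-1}$. Given the monotonicity axioms, $\langle rs\sqsubseteq t\ge d\rangle$ is equivalent to
$$r[a]\,s[b]\sqsubseteq t[a+b+c]\qquad(a+b+c\le n-2).\tag{2}$$
To witness regularity, we put the copy roles first. We order the cuts by a linear extension of $\prec$, and cuts of the same name by increasing index.

If the inclusion is not recursive, we apply Lemma 10 with $M=n-1$. Its fresh roles go immediately below $t[0]$. This has size $O(n+n^2/\lambda^3)$.

For a recursive inclusion, the same step would create a forbidden cycle. We avoid it with the block decomposition used in on-line multiplication [8, 9]. First, keep the $O(n)$ axioms in (2) with $a=0$ or $b=0$. They are regular, because each role on the left precedes or equals the role on the right.

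For every other pair $(a,b)$, let $M$ be the power of two with $M\le\min(a,b)<2M$. The pair then lies in a block
$$[\sigma M,(\sigma+1)M)\times[\tau M,(\tau+1)M),\qquad\min(\sigma,\tau)=1.$$
Put $\theta=(\sigma+\tau)M$. All input indices of this block are smaller than $\theta$, and all output indices are at least $\theta$. Blocks with $\theta>n-2$ contribute nothing. To each other block we apply Lemma 10, placing its fresh roles immediately below $t[\theta]$. This preserves regularity. There are at most $2n/M$ blocks of width $M$, so the total size is
$$\sum_{M=2^j\le n}\frac{2n}M\cdot O\Big(M+\frac{M^2}{\lambda^3}\Big)=O\Big(n\log n+\frac{n^2}{\lambda^3}\Big).$$

Appendix C reduces all other axioms to binary role inclusions and to constraints whose translation is linear in $n$. This completes the proof of Theorem 9.

**Corollary 11.** *Under Łukasiewicz semantics, the least size of a crisp representation of $\mathcal R_k$ with stretch $\lambda$ is $\Theta(k(n+n^2/\lambda^3))$, uniformly in $k$, $n$, and $\lambda$.*

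*Proof.* By Theorems 4 and 9, only the lower bound $\Omega(kn)$ remains. The data $r^i(x,y)\ge a$, $\ s^i(y,z)\ge1$, $\ t^i(x,z)\le a_{\rm prev}$ are inconsistent with $\mathcal R_k$. They become consistent when the first assertion is removed. Hence each of the $k(n-1)$ cuts $r^i_{\ge a}$ must occur in the representation. ∎

## 5 Qualified Number Restrictions

Borgwardt et al. ask for an extension of their reduction to qualified number restrictions [5, Sect. 7]. Under Łukasiewicz semantics, any such extension in the sense of Definition 1 must be at least quadratic in $n$. Let
$$\mathcal Q_k=\{{\ge}2\,r^i.B^i\sqsubseteq A^i\mid1\le i\le k\}.$$

**Theorem 12.** *For every finite t-norm, every crisp representation of $\mathcal Q_k$ contains at least $k\operatorname{cor}(\otimes)$ number restrictions. No bound on the stretch is assumed.*

*Proof.* Fix a representation $\mathcal O'$ and a sufficiently large $M$. Call a triple $(j,a',b')$ with $a',b'>0$ *harmless* for a label $\ell=(i,a,b)$ if $j\ne i$ or $a'\otimes b'<a\otimes b$. We build data in which all individuals are asserted to be distinct.

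- For each $i$ and $b>0$, there is a set $Y_{i,b}$ of $M$ individuals $y$ with $B^i(y)\ge b$.
- For each label $\ell=(i,a,b)$ and $y\in Y_{i,b}$, there is a set $X_{\ell,y}$ of $M$ individuals $x$ with $A^i(x)\le(a\otimes b)_{\rm prev}$ and $r^i(x,y)\ge a$.
- Each such $x$ also has $r^j(x,y')\ge a'$ for all harmless $(j,a',b')$ and all $y'\in Y_{i,b'}$.

If the roles and the $B^i$ get their least degrees, then $y$ is the only $r^i$-successor of $x$ that reaches the product $a\otimes b$. The data are therefore consistent with $\mathcal Q_k$. Adding $r^i(x,y')\ge a$ for another $y'\in Y_{i,b}$ makes them inconsistent.

Let $\mathcal J$ be a model of $\mathcal O'$ and the translated data. By Lemma 3, we may assume that its edges are generated by a skeleton $W$ and the data. The *type* of an element records the subconcepts it satisfies. It also records the pairs $([w],C)$ such that some path from it with label $w$ ends in the subconcept $C$. The number $\tau$ of possible types is independent of $M$. In each $Y_{i,b}$, fix a subset $Y'_{i,b}$ of at least $M/\tau$ elements of one type.

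*Adding an edge.* Fix $\ell=(i,a,b)$. For $y\in Y'_{i,b}$, choose a set $X'_y\subseteq X_{\ell,y}$ of at least $M/\tau$ elements of one type, and a member $x_y$. This type is the same for all $y$ in some set $Y''$ of size at least $M/\tau^2$.

The elements $y$ and $x_y$ with $y\in Y''$ choose at most $2c_0|Y''|$ skeleton edges. For large $M$, there are therefore distinct $y,y'\in Y''$ such that $W$ has no edge between $x:=x_y$ and $y'$. Obtain $\mathcal J'$ by adding $e=r^i_{\ge a}(x,y')$ and closing under the role inclusions. It satisfies the translation of inconsistent data, so it is not a model of $\mathcal O'$.

*Locating the violation.* Simple roles change only between $x$ and $y'$. Every data edge from $x$ to $y'$, including $e$, has a counterpart from $x$ to $y$. Thus a simple role that connects $x$ and $y'$ in $\mathcal J'$ connects $x$ and $y$ in $\mathcal J$, in the same direction. It follows that all role axioms still hold and that $\mathrm{Self}$ concepts are unchanged. Some subconcept must therefore change its extension. A minimal one has the form ${\ge}m\,p.C$, where $C$ is unchanged and $p\ne u$.

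We cannot have $m=1$. Indeed, a path that may use $e$ and ends in $C$ can be replaced by a path in $\mathcal J$ with the same start, a congruent label, and an end in $C$. To see this, use induction on the length and first replace everything after the first step. If that step is $e$, go to $y$ instead, which has the type of $y'$. If it is the reverse of $e$, go to $x_{y'}$, which has the type of $x$.

Hence $m\ge2$, the role $p$ is simple, and the restriction becomes true at $x$ or $y'$. If $y'$ gained the $p$-successor $x\in C$, then all members of $X'_{y'}$ were already $p$-successors in $C$. There are at least $m$ of them. So the change occurs at $x$, and
$$r^i_{\ge a}\in L(p),\qquad Y'_{i,b}\subseteq C^{\mathcal J}.\tag{3}$$
Since the restriction was false at $x$ and $M/\tau\ge m$,
$$\text{no harmless }(j,a',b')\text{ satisfies both }r^j_{\ge a'}\in L(p)\text{ and }Y'_{i,b'}\subseteq C^{\mathcal J}.\tag{4}$$

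*Counting.* Suppose that another label $(i',a',b')$ yields the same restriction, so that (3) holds for both labels. If $i'\ne i$, then $(i',a',b)$ contradicts (4). Otherwise, after exchanging the labels if necessary, $a'<a$ or $b'<b$. Since $(a,b)$ is a corner, $(i,a',b)$ or $(i,a,b')$ is harmless and contradicts (4). Different labels thus yield different restrictions. ∎

## 6 Related Work

Crispification goes back to Straccia [15]. It was developed for Gödel semantics in [2], for Łukasiewicz semantics in [3], and for other finite t-norms in [4]. Borgwardt and Peñaloza [6] give a polynomial reduction for an infinitely valued Gödel DL. The closest work is [5], from which we take the semantics, the translation of data, and the use of normalization. We know of no earlier superlinear lower bound in $n$ that allows auxiliary names, and of no earlier subquadratic crisp representation for Łukasiewicz $\mathcal{SROIN}$.

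The exchange of premises in Appendix A follows the idea behind the monotone lower bounds for Boolean matrix multiplication [14, 13]. Using a random structure to defeat all guessed relations is familiar from Ajtai and Fagin [1]. Uezato and Nakamura [16] prove exponential lower bounds for the calculus of relations and for matrix circuits. Our problem differs in that an ontology can guess binary relations and enlarge the domain.

Kazakov [11] used role inclusions to connect corresponding elements of auxiliary structures. The cancellation of the middle index in Lemma 10 is the one that embeds matrix multiplication into convolution [7], used here in the opposite direction. The blocks in Section 4.2 come from [8, 9].

## 7 Conclusions and Future Work

For data-independent, cut-based reductions under Łukasiewicz semantics, the quadratic bound of [5] is optimal if models keep their size. If models may grow by a factor of $\lambda$, the worst-case size for $\mathcal{SROIN}$ is $\Theta(|\mathcal O|n^2/\lambda^3)$ throughout the range $1\le\lambda\le(n/\log n)^{1/3}$. With qualified number restrictions, a quadratic factor remains necessary at every stretch.

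For larger $\lambda$, recursive inclusions leave a gap of at most $O(\log n)$ between our bounds. We have not determined the best trade-off for other t-norms. Our results concern size only, and it remains to be tested whether the smaller ontologies lead to faster reasoning.

## Appendix

## A Proof of Lemma 7

Suppose that the lemma fails. Then there is a sequence of frames with $N\to\infty$ in which, for each fixed $\varepsilon>0$, only finitely many have an $\varepsilon$-defect. Asymptotic notation refers to this sequence, and we pass to subsequences as needed.

### A.1 Almost All Triples Are Direct

Fix a label. A triple $(x,y,z)\in V^3$ is *direct* if there are closed $W$-paths at $x,y,z$, with labels $w_0,w_1,w_2$, such that $w_0\,r\,w_1\,s\,w_2\in L(t)$. We claim that all but $o(N^3)$ triples are direct.

The *profile* of a triple records, for each ordered pair of its positions, the classes of the labels of $W$-paths from the first to the second. There are boundedly many profiles. Suppose that the claim fails. Since (D1) is excluded, there are a constant $\delta>0$ and a set $S$ of at least $\delta N^3$ non-direct triples of one profile, each having distinct entries and satisfying $\{r(x,y),s(y,z)\}\vdash t(x,z)$.

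Apply the Cauchy–Schwarz inequality once in each coordinate. This gives at least $\delta^8N^6$ tuples $(x_1,x_2,y_1,y_2,z_1,z_2)$ for which all eight triples $(x_i,y_j,z_l)$ lie in $S$. We show that the probe on any such tuple derives $t(x_1,z_1)$.

Take $(x,y,z)\in S$, and put $e=r(x,y)$ and $f=s(y,z)$. Choose a path in $W\cup\{e,f\}$ from $x$ to $z$ with label in $L(t)$. Cut it at its ends and before and after every traversal of $e$ or $f$. All cut points lie in $\{x,y,z\}$. A *visit* is a maximal run of consecutive equal cut points. Assign new elements to the visits as follows.

- The first visit gets $x_1$, and all other visits to $x$ get $x_2$.
- The last visit gets $z_1$, and all other visits to $z$ get $z_2$.
- A visit to $y$ gets $y_2$ if a traversal of $f$ leads from it to the last visit. Otherwise it gets $y_1$.

Each $W$-piece can be replaced by a $W$-path with a congruent label between the assigned elements, because these occur together in a triple of $S$. Each traversal can be replaced by a probe edge unless it needs $s(y_1,z_1)$ or $r(x_1,y_2)$. The assignment excludes the former. The latter is needed only if there are exactly three visits, joined by $e$ and $f$. In that case $(x,y,z)$ would be direct.

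The resulting path leads from $x_1$ to $z_1$, and its label lies in $L(t)$. At most $N^5$ tuples have $y_1=y_2$, so (D2) holds for a fixed $\varepsilon>0$. This contradiction proves the claim.

### A.2 Meeting Points

The *loop type* of $v\in V$ is the set of pairs $([w'],[w''])$ such that $w'w''$ labels a closed $W$-path at $v$. A *box* consists of a label and a product of three loop-type classes that contains a direct triple for this label. There are boundedly many boxes. By Section A.1, they contain $(K-o(1))N^3$ labelled triples in total. This remains true after discarding boxes with a side of size $o(N)$.

For each box, take a direct triple in it and a derivation tree of $w_0rw_1sw_2$ from $t$. Let $p\to p_1\dots p_m$ be the production at the lowest common ancestor of the displayed leaves $r$ and $s$. Let $p_j$ be the child above $r$. We call the production together with the position $j$ the *split* of the box. The tree gives factorizations $w_i=w_i'w_i''$ such that
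$$w_0''\,r\,w_1'\in L(p_1)\cdots L(p_j),\qquad w_1''\,s\,w_2'\in L(p_{j+1})\cdots L(p_m),\qquad w_0'\,p\,w_2''\in L(t).$$
These conditions depend only on the classes of the six factors.

For each $x$ in the first side of the box, choose $\pi_0(x)\in\Delta$ with a $W$-path of class $[w_0']$ from $x$ to $\pi_0(x)$ and one of class $[w_0'']$ back. This is possible because all such $x$ have the same loop type. Define $\pi_1$ and $\pi_2$ on the other two sides in the same way.

For every triple $(x,y,z)$ of the box, the elements $(v_0,v_1,v_2)=(\pi_0(x),\pi_1(y),\pi_2(z))$ satisfy:

- **(M1)** $W\cup\{r(x,y)\}$ has a path from $v_0$ to $v_1$ with label in $L(p_1)\cdots L(p_j)$;
- **(M2)** $W\cup\{s(y,z)\}$ has a path from $v_1$ to $v_2$ with label in $L(p_{j+1})\cdots L(p_m)$;
- **(M3)** $\{p(v_0,v_2)\}\vdash t(x,z)$.

The split together with $(v_0,v_1,v_2)$ is the *meeting point* of the triple. Inverting the production gives a *mirror* split. We identify the meeting point with the mirror split together with $(v_2,v_1,v_0)$. Each composition gives one mirror pair of splits, so there are at most $\mu\lambda^3N^3$ meeting points.

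### A.3 Shared Meeting Points Cause a Defect

We claim that there are boxes $\mathfrak B,\mathfrak B'$, subsets $X,Y,Z$ of the sides of $\mathfrak B$ of size $\Omega(N)$, and injections $x\mapsto x'$, $y\mapsto y'$, $z\mapsto z'$ on these subsets, such that one of the following holds throughout $X\times Y\times Z$.

- **(a)** The boxes have the same split. The triple $(x',y',z')$ lies in $\mathfrak B'$ and has the meeting point of $(x,y,z)$. The two labelled triples are different.
- **(b)** The boxes have mirror splits. The triple $(z',y',x')$ lies in $\mathfrak B'$ and has the meeting point of $(x,y,z)$.

Suppose first that, for some box, $\Omega(N)$ elements lie in non-singleton fibres of one of the maps $\pi_i$. Permute each such fibre cyclically, and use the identity on the other two sides. This gives (a) with $\mathfrak B'=\mathfrak B$.

Otherwise, deleting $o(N)$ elements from each side makes all the maps injective. Each box then has as many meeting points as triples. Since $K>\mu\lambda^3$ and there are boundedly many boxes, two distinct boxes share $\Omega(N^3)$ meeting points. The meeting points of each box form a Cartesian product, and so do the shared ones. Each factor has size at most $N$, and hence size $\Omega(N)$. Taking preimages in both boxes gives (a) or (b). This proves the claim.

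Consider case (a). By discarding at most half of each set, make each injection either the identity or free of fixed points. Let the labels be $(i,a,b)$ and $(i',a',b')$. Denote the input and output edges of the two triples by $e,f,g$ and $e',f',g'$. By (M1)–(M3), either of $e,e'$ together with either of $f,f'$ derives both $g$ and $g'$.

- If $x'\ne x$, $z'\ne z$, or $i'\ne i$, then $(e,f)$ does not justify $g'$.
- Otherwise, if $y'\ne y$, then $(e,f')$ does not justify $g$.
- Otherwise $(a,b)\ne(a',b')$. After exchanging the boxes if necessary, $a'<a$ or $b'<b$. Since $(a,b)$ is a corner, $(e',f)$ or $(e,f')$, respectively, does not justify $g$.

The same alternative applies to all triples, and it gives (D3).

In case (b), the edges $e,f$ derive $p(v_0,v_2)$, which is the edge $p^-(v_2,v_0)$. By (M3) for $\mathfrak B'$, they derive an output edge from $z'$ to $x'$. Shrink $X$ to $\lfloor\min(|X|,|Z|)/2\rfloor$ elements, and remove from $Z$ all $z$ with $z'\in X$. Then $z'\ne x$ always holds, so $(e,f)$ does not justify this edge. Again (D3) holds.

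In both cases infinitely many frames have an $\varepsilon$-defect for a fixed $\varepsilon>0$, a contradiction. ∎

## B Proof of Lemma 8

Assume $\varepsilon\le1$, and let $D=\lceil\log^2N\rceil$. We generate $G$ as a list of edges, whose positions we call *slots*. All random variables are independent and uniform in $V$. The list contains:

- for each label, $ND$ probes on random tuples;
- for each $y\in V$ and each cut $r$ of some $r^i$, $D$ edges $r(\xi,y)$ with random $\xi$;
- for each $y\in V$ and each cut $s$ of some $s^i$, $D$ edges $s(y,\zeta)$ with random $\zeta$.

Call $G$ *sparse* if every element is incident to at most $N^{1/4}$ slots. Each variable occurs in at most three slots, and the number of variables with a given value is binomial with mean $O(D)$. By the Chernoff bound, $G$ is sparse with probability $1-o(1)$.

Fix a frame with an $\varepsilon$-defect. We show that the probability that $G$ is sparse and fitted by this frame is $\exp(-\Omega(ND))$, uniformly over the frames. Since there are only $\exp(O(N\log N))$ frames, the lemma follows.

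Suppose that the defect is (D1). Each probe of the relevant label contains $r(x_2,y_1)$ and $s(y_1,z_2)$ on a uniformly random triple. Thus (F1) holds with probability at most $(1-\varepsilon)^{ND}$.

For the other defects we define *trials*. A trial is a pair of slots $e=r(\xi,\cdot)$ and $f=s(\cdot,\zeta)$.

- For (D2), take $r(x_1,y_1)$ and $s(y_2,z_1)$ in each probe of the relevant label. Put $\xi=x_1$ and $\zeta=z_1$, and let $\varphi,\chi$ be the identity. The trial is *active* if its tuple is among those in (D2).
- For (D3), and for each $y\in Y$ and $j\le D$, take the $j$-th slot $r(\xi,y)$ and the $j$-th slot $s(\psi(y),\zeta)$. The trial is *active* if $\xi\in X$ and $\zeta\in Z$.

In both cases there are between $\varepsilon ND$ and $ND$ trials, and they depend on disjoint sets of variables. Each $\xi$ and $\zeta$ occurs in just one slot. Each trial is active with probability at least $\varepsilon^2$. Hence at least $T=\varepsilon^3ND/2$ trials are active, except with probability at most $e^{-T/4}$.

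Suppose that this many trials are active and that the frame fits $G$. For each active trial, $G$ derives an output edge between $\varphi(\xi)$ and $\chi(\zeta)$ that $(e,f)$ does not justify. By (F2), another pair of slots $(e^*,f^*)$ justifies it. *Mark* $e$ and its variable $\xi$ if $e^*\ne e$. Otherwise mark $f$ and $\zeta$.

The justifying pair avoids the marked slot of its own trial and meets at most two other trials. A digraph of out-degree at most two has an independent set containing at least a fifth of its vertices. We can therefore retain at least $T/5$ trials, and erase the other marks, so that

$(*)$ for each retained trial, $\varphi(\xi)$ and $\chi(\zeta)$ are joined by a path of two unmarked slots.

There are at most $3^{ND}$ choices of retained trials and marks. Fix one, and condition on all unmarked variables. This determines the unmarked slots. If they are not sparse, neither is $G$. Otherwise at most $N^{1/2}$ elements can be reached from any given element by two unmarked slots. As $\varphi$ and $\chi$ are injective, $(*)$ leaves at most $N^{1/2}$ values for each marked variable.

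The marked variables are independent and uniform. Summing over all choices, the probability that $G$ is sparse and $(*)$ holds is at most
$$3^{ND}N^{-T/10}=\exp(-\Omega(ND)).\qquad∎$$

## C Proof of Theorem 9

### C.1 Normalization

Rewrite $\forall r.C$ as $\neg\exists r.\neg C$, which is valid under Łukasiewicz semantics. Express at-most restrictions by negated at-least restrictions. Introduce an equivalent fresh name for every subconcept.

In a role inclusion with at least three roles on the left, repeatedly replace two adjacent roles $r_jr_{j+1}$, both different from the right-hand side $r$, by a fresh name $v$. Add $r_jr_{j+1}\sqsubseteq v$, and place $v$ immediately below $r$. Such a pair exists by regularity, and the result is regular. A model is expanded by interpreting $v$ as the composition.

Replace each definition $A\equiv\exists r.B$ with $r\ne u$ by
$$B\sqsubseteq\exists s.\mathrm{Self},\quad rs\sqsubseteq t,\quad\exists t.\top\sqsubseteq A,\quad f\sqsubseteq r,\quad A\sqsubseteq(\exists f.\top)\sqcap H,$$
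together with the *link constraint* that $f(x,y)>0$ implies $H(x)\le B(y)$. Here $s,t,f,H$ are fresh. The roles $s,f$ go at the bottom of the order and $t$ at the top. If $r$ is an inverse, we invert both sides of $f\sqsubseteq r$. The new complex concepts are named in turn, and concepts $\exists r.\top$ are not expanded further.

The first three axioms imply $A\ge\exists r.B$. For the opposite inequality at an element $x$ with $A(x)>0$, choose $y$ maximizing $f(x,y)$. Then $f(x,y)>0$, and
$$A(x)\le f(x,y)\otimes H(x)\le r(x,y)\otimes B(y).$$

Conversely, expand a model of the definition as follows. Put $s(y,y)=B(y)$ and $t(x,y)=r(x,y)\otimes B(y)$. For each $x$, choose $y$ maximizing the latter value, and put $f(x,y)=r(x,y)$ and $H(x)=B(y)$. All other values of $s$ and $f$ are 0.

The resulting constraints have size $O(|\mathcal O|)$, and the reducts of their models are exactly the models of $\mathcal O$. They are of three kinds:

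1. definitions of a name as $\top$, $\bot$, $\neg B$, $B\sqcap C$, or $B\sqcup C$, and graded inclusions between concept names;
2. definitions of a name as a fuzzy nominal, ${\ge}m\,r$, $\exists r.\top$, $\exists r.\mathrm{Self}$, or $\exists u.B$, as well as link constraints, assertions, and role axioms without compositions;
3. binary role inclusions, which are recursive only if $\mathcal O$ has recursive inclusions.

### C.2 Translation and Size

The ontology $\mathcal O'$ contains the copy axioms and the monotonicity axioms. It states that all concept cuts, and the domains and ranges of all role cuts, are contained in $\mathsf{Dom}$. It also contains $\top\sqsubseteq\exists u.\mathsf{Dom}$, and $\mathsf{Dom}(o)$ for each individual $o$ of $\mathcal O$. These axioms have size $O(|\mathcal O|n)$.

For a constraint of kind 1, take a Boolean circuit that counts the true cuts of each name in binary and then checks the constraint by addition and comparison. A balanced tree of adders does this with $O(n)$ gates. Define a fresh concept name for each gate, and include $\mathsf{Dom}$ in the output gate.

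Constraints of kind 2 are translated cut by cut.

- A definition $A\equiv C$ becomes $A_{\ge d}\equiv\mathsf{Dom}\sqcap C_d$ for all $d>0$. Here $C_d$ results from replacing each name by its cut at $d$. For a fuzzy nominal, $C_d$ lists the individuals of degree at least $d$.
- A link constraint becomes $H_{\ge d}\sqsubseteq\forall f_{>0}.B_{\ge d}$ for all $d>0$.
- Assertions are translated by $\kappa$.
- An inclusion $\langle r\sqsubseteq s\ge d\rangle$ becomes $r_{\ge a}\sqsubseteq s_{\ge a\otimes d}$ whenever $a\otimes d>0$.
- Disjointness, irreflexivity, and asymmetry are imposed on the cuts $r_{>0}$. Reflexivity becomes $h_0\sqsubseteq r_{\ge1}$.

Kinds 1 and 2 thus contribute size $O(|\mathcal O|n)$. Kind 3 is translated as in Section 4.2, which gives the stated bounds. The whole construction takes polynomial time.

All inclusions are regular for the order of Section 4.2. A cut of a simple role is implied only by cuts of simple roles and by $h_0$, so it remains simple. Hence $\mathcal O'$ is a $\mathcal{SROIN}$ ontology.

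### C.3 Soundness and Completeness

Let $\mathcal J$ be a model of $\mathcal O'$. The set $\mathsf{Dom}$ is nonempty and contains the individuals of $\mathcal O$. The cuts are nested and confined to it, so they are exactly the cuts of the interpretation read off $\mathcal J$. This interpretation satisfies kinds 1 and 2 by construction. It satisfies kind 3 by Lemma 10(1) and equivalence (2). It is therefore a model of $\mathcal O$. If $\mathcal J$ satisfies $\kappa(\mathcal A)$, the interpretation also satisfies $\mathcal A$.

Conversely, expand a model of $\mathcal O\cup\mathcal A$ to the normalized constraints. Form the standard interpretation with $\lambda$ copies of each element, placing the individuals and the cuts on copy 0. Interpret gate names by evaluating the circuits. Interpret the fresh roles of each application of Lemma 10 by item 2 of that lemma. These expansions are independent, because their fresh roles are disjoint. The result is a model of $\mathcal O'\cup\kappa(\mathcal A)$ from which the given model is read off. If that model has $N$ elements, the new one has $\lambda N$. ∎

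## References

1. M. Ajtai, R. Fagin. Reachability is harder for directed than for undirected finite graphs. *J. Symb. Logic* 55(1), 1990.
2. F. Bobillo, M. Delgado, J. Gómez-Romero, U. Straccia. Fuzzy description logics under Gödel semantics. *Int. J. Approx. Reasoning* 50(3), 2009.
3. F. Bobillo, U. Straccia. Reasoning with the finitely many-valued Łukasiewicz fuzzy description logic SROIQ. *Inf. Sci.* 181(4), 2011.
4. F. Bobillo, U. Straccia. Finite fuzzy description logics and crisp representations. In *Uncertainty Reasoning for the Semantic Web II*, Springer, 2013.
5. S. Borgwardt, T. Mailis, R. Peñaloza, A.-Y. Turhan. Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. *J. Data Semantics* 5(2), 2016. arXiv:1508.02626.
6. S. Borgwardt, R. Peñaloza. Reasoning in infinitely valued G-IALCQ. arXiv:1509.08761, 2015.
7. H. Cohn, C. Umans. A group-theoretic approach to fast matrix multiplication. In *Proc. FOCS*, 2003.
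8. M. J. Fischer, L. J. Stockmeyer. Fast on-line integer multiplication. *J. Comput. Syst. Sci.* 9(3), 1974.
9. J. van der Hoeven. Relax, but don't be too lazy. *J. Symb. Comput.* 34(6), 2002.
10. I. Horrocks, O. Kutz, U. Sattler. The even more irresistible SROIQ. In *Proc. KR*, 2006.
11. Y. Kazakov. RIQ and SROIQ are harder than SHOIQ. In *Proc. KR*, 2008.
12. Y. Kazakov. An extension of complex role inclusion axioms in the description logic SROIQ. In *Proc. IJCAR*, 2010.
13. K. Mehlhorn, Z. Galil. Monotone switching circuits and Boolean matrix product. *Computing* 16, 1976.
14. M. S. Paterson. Complexity of monotone networks for Boolean matrix product. *Theor. Comput. Sci.* 1(1), 1975.
15. U. Straccia. Transforming fuzzy description logics into classical description logics. In *Proc. JELIA*, 2004.
16. Y. Uezato, Y. Nakamura. An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778, 2026.
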